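# Weighted Restless Bandit with Distinct Demands

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study admission control for a restless bandit whose arms are two-state Markov channels, observed only when played. Each arm has a weight and a demand on its long-run average reward. The arms played at one step may weigh at most $W$, and the goal is to satisfy as many demands as possible. Wan and Xu asked whether this problem has a constant approximation. We settle the question. For unit weights we give a constant approximation for every number of plays per step, relaxing neither the demands nor the budget. For arbitrary weights no constant approximation exists unless P = NP. However, any fixed amount of slack restores one. With budget $(1+\delta)W$ we obtain an $O(1/\delta)$-approximation that meets every admitted demand in full. With budget $W$ and demands lowered by a factor $1-\delta$, the ratio is $O(\log(2/\delta))$. Our method combines lower bounds valid for all policies with rules that decide how often a good arm is interrupted to observe the others.**

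## I. Introduction

A restless bandit [15] models the sharing of a resource among processes that keep evolving while unattended. In wireless scheduling the standard arm is a channel that alternates between a good and a bad state and reveals its state only when used [10]. For the total average reward, Guha *et al.* [6] obtained a $(2+\epsilon)$-approximation. Wan and Xu [14] introduced weights and a budget on every step, and obtained a 5-approximation.

Maximizing total reward promises nothing to an individual user. Wan and Xu therefore closed with what they called a major open problem: if every arm carries its own demand, can the maximum number of satisfiable demands be approximated within a constant?

A constant approximation of the reward does not answer this, because an arm that receives 99% of its demand is unsatisfied. A demanding arm may be allowed to miss only a tiny fraction of its good steps, and this fraction may differ by many orders of magnitude between arms. Feasibility then depends on rare collisions, which the usual average-budget relaxation ignores. It also depends on observation. To notice promptly that an arm has turned good, we may have to interrupt another arm that can hardly afford it.

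**Main Contributions:** Table I lists our results. Every ratio is measured against the best adaptive policy with the original demands and budget $W$. To our knowledge, no approximation or inapproximability bound was known for any of these settings.

TABLE I. Approximation Bounds for $N$ Arms

| Weights | Budget used | Demands met | Bound | Theorem |
|---|---|---|---|---|
| unit | $W$ | in full | $O(1)$ | 12 |
| arbitrary | $(1+\delta)W$ | in full | $O(1/\delta)$ | 15 |
| arbitrary | $W$ | within $1-\delta$ | $O(\log(2/\delta))$ | 15 |
| arbitrary | $W$ | in full | $O(\sqrt N)$ | 15 |
| arbitrary | $W$ | in full | no constant unless P = NP | 19 |

The cost of observation turns out to depend sharply on the number of plays. With one play per step it imposes a product condition of the kind found in weighted Hardy inequalities. We prove this condition necessary and match it with a policy. With two or more plays, a square-root rule for interruptions makes that extra condition unnecessary.

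Section II presents the model and common tools. Sections III and IV design algorithms for unit and arbitrary weights. Section V proves the hardness result. Sections VI–VIII give applications, related work and conclusions.

## II. Model and Preliminaries

There are $N$ independent arms. The state $s_i(t)$ of arm $i$ is a stationary Markov chain. It moves from bad (0) to good (1) with probability $\alpha_i>0$ and back with probability $\beta_i>0$, where $\gamma_i=\alpha_i+\beta_i<1$. The arm is good with probability $\pi_i=\alpha_i/\gamma_i$, and a given step is a bad-to-good transition with probability $\pi_i\beta_i$.

Arm $i$ has weight $0<w_i\le W$. At each step $t\ge1$, a possibly randomized policy plays arms of total weight at most $W$ and sees their states. After scaling, playing a good arm earns 1, and arm $i$ has demand $0<d_i\le\pi_i$. The arm is *satisfied* if

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\Pr[i\text{ is played and good at step }t]\ge d_i .$$

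A set of arms is *feasible* if one policy satisfies all of them. We seek a largest feasible set together with its policy. All data are rationals written in binary.

An arm is *lost* at a step if it is good and not played. Define

$$\ell_i=\pi_i-d_i,\qquad \varepsilon_i=\ell_i/\pi_i,\qquad \eta_i=\min\{1,\,4\beta_id_i/\ell_i\},$$

with $\eta_i=1$ if $\ell_i=0$. Thus $\ell_i$ is the permitted frequency of losses. We call $\varepsilon_i$ the *tolerance*. An arm is *tight* if $\varepsilon_i<1/4$ and *loose* otherwise. A tight arm with $\eta_i<1$ satisfies

$$\varepsilon_i\eta_i/4\le\beta_i\le\varepsilon_i\eta_i/3. \tag{1}$$

We write $w(A)=\sum_{i\in A}w_i$, and similarly for other parameters. If $A$ is ordered, $A_{\prec i}$ denotes its members before $i$. The *frequency* of an event is its time-averaged probability, taken along a subsequence of horizons on which all the averages in use converge.

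Suppose arm $i$ is not played at steps $t-h+1,\dots,t$. Given the policy's observations and coins so far, it is good at step $t$ with probability at least

$$\pi_i\bigl(1-(1-\gamma_i)^h\bigr)\ \ge\ \tfrac12\pi_i\min\{1,\beta_ih\}. \tag{2}$$

Throughout, $c=10^{-3}$. Roots and fractional powers are needed only within a factor of two. We round them up in the coefficients of selection constraints, which costs a constant factor. We round them down in probabilities, for which our bounds leave room.

### A. Necessary Conditions

**Lemma 1:** Every feasible set $S$ satisfies $\sum_{i\in S}w_id_i\le W$ and $\sum_{i\in S}w_i\eta_i\le64W$.

*Proof:* Let $x_i\ge d_i$ be the frequency of playing $i$. Since $\sum w_ix_i\le W$, it suffices to show $\eta_i\le64x_i$. We drop the index.

A play following a good observation sees bad with probability at least $\beta$. A play following a bad observation sees good with probability at most $\pi$. These two kinds of change alternate, so $\beta d\le\pi x$. For a loose arm this gives $\eta\le16\beta d/\pi\le16x$.

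Now let the arm be tight. We may assume $x\le1/2$. Put $h=\lfloor1/(2x)\rfloor\ge1/(4x)$. With frequency at least $1-hx\ge1/2$, the arm is idle throughout the last $h$ steps. By (2), $\varepsilon\ge\frac14\min\{1,\beta h\}$. Since $\varepsilon<1/4$, we get $\beta h\le4\varepsilon$, and so $\eta\le4\beta/\varepsilon\le16/h\le64x$. ∎

The next lemma accounts for rare collisions.

**Lemma 2:** Let $y,\mu\ge1$, and let $S$ be a feasible set of tight arms with $\varepsilon_j\le\mu/y$ for all $j\in S$. Then

$$\sum_{j\in S}w_j\min\{1,\pi_jy^{w_j/W}\}\le40\mu W .$$

*Proof:* Put $a=5\mu$ and $q_j=\min\{1,\pi_jy^{w_j/W}\}/a$. We must show $\sum w_jq_j\le8W$. The arms with $q_j<2\pi_j$ contribute at most $4W$, by Lemma 1 and $\pi_j\le2d_j$. Discard them, and suppose that the others contribute $\nu>4W$. Number these by nonincreasing weight and let $M_j=q_1+\dots+q_j$.

Call a set $T$ with last element $m$ *critical* if $w(T)>W\ge w(T\setminus\{m\})$. Then $|T|\ge2$, and $w(T\setminus\{j\})\le W$ for every $j\in T$. Consider the event that the good arms among $1,\dots,m$ are exactly $T$. These events are disjoint for distinct critical sets.

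Let $P(T)$ be the probability of this event. Let $Q(T)$ be its probability if the arms were instead good independently with probabilities $q_j$. Under that law the total good weight has mean $\nu$ and variance at most $W\nu$. Chebyshev's inequality gives

$$\sum_TQ(T)\ge1-\frac{W\nu}{(\nu-W)^2}>\frac12 .$$

We have $\pi_i/q_i\ge ay^{-w_i/W}$ and $(1-\pi_i)/(1-q_i)\ge e^{q_i-\pi_i}\ge e^{q_i/2}$. Set $u_j=(q_j/\pi_j)e^{-M_j/2}$. Since $q_i\le1/a$, every $j\in T$ satisfies

$$u_jP(T)\ \ge\ \frac{Q(T)}y\,a^{|T|-1}e^{-|T|/(2a)}\ \ge\ \frac{a-1}y\,Q(T).$$

Charge $u_j$ whenever arm $j$ is lost. On the event for $T$, some member of $T$ is lost. The expected charge per step is therefore at least $\frac{a-1}{y}\sum_TQ(T)>2\mu/y$. On the other hand, feasibility bounds its long-run average by

$$\sum_ju_j\ell_j\le\frac\mu y\sum_jq_je^{-M_j/2}\le\frac\mu y\int_0^\infty e^{-x/2}dx=\frac{2\mu}y .$$

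This is a contradiction. ∎

### B. Selecting and Observing Arms

We use a deterministic form of rounding with alterations [3].

**Lemma 3:** For each arm $i$, let $g_i$ be a multilinear polynomial with nonnegative coefficients that does not involve $x_i$ and can be evaluated in polynomial time. Suppose $x\in[0,1]^N$ satisfies $g_i(x)\le1/2$ whenever $x_i>0$. Then we can find in polynomial time a set $A$ in the support of $x$ with $|A|\ge\frac12\sum x_i$ and $g_i(\mathbf 1_A)\le1$ for all $i\in A$.

*Proof:* The function $F(x)=\sum_ix_i(1-g_i(x))$ is multilinear and starts at a value of at least $\frac12\sum x_i$. Move the fractional coordinates to 0 or 1 one at a time without decreasing $F$, ending at $\mathbf 1_X$. The set $A=\{i\in X:g_i(\mathbf 1_X)\le1\}$ has size at least $F(\mathbf 1_X)$. ∎

Suppose the $g_i$ are linear forms on a class of arms, and every feasible subset $S$ of the class has $g_i(\mathbf 1_S)\le\rho$ for all $i$, where $\rho\ge1$. Maximize $\sum x_i$ subject to $g_i(x)\le\rho$ and $0\le x\le 1$, and apply Lemma 3 to $x/(2\rho)$. The resulting set has at least $1/(4\rho)$ times the optimal size for the class. We call this *linear selection*.

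We also use systematic sampling [11]. Given probabilities $p_i$, lay consecutive intervals of lengths $p_i$ on $[0,\infty)$ in order of nonincreasing weight. Select the intervals that meet $\xi+\mathbb Z$, where $\xi$ is uniform in $[0,1)$. Arm $i$ is selected with probability $p_i$, and at most $\lceil\sum p_i\rceil$ arms are selected. Their weight is at most $\max w_i+\sum w_ip_i$, since each selected weight after the first is at most the average weight over the preceding unit interval.

All our policies for tight arms use the same memory. Put $L_i=\lceil1/\beta_i\rceil$. Arm $i$ is *flagged* at step $t$ if it was seen good during the preceding $L_i$ steps. Let $V_i(t)$ indicate that it was good during one of those steps, whether seen or not. A flagged arm has $V_i(t)=1$. The $V_i$ are independent across arms, are unaffected by the policy, and satisfy

$$\Pr[V_i(t)=1]\le\pi_i+(L_i-1)\pi_i\beta_i\le2\pi_i .$$

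**Lemma 4:** Suppose that, given all state trajectories and all earlier coins, arm $i$ is played at step $t$ with probability at least $r(t)$. Here $r(t)\in[0,1]$ is a fixed function of $(V_j(t))_{j\ne i}$. Then $i$ is satisfied provided that

- (a) $E\min\{1,\beta_i/r\}\le\varepsilon_i/16$, and
- (b) at every step, $\Pr[i\text{ is flagged and not played}]\le\ell_i/2$.

For a tight arm with $\eta_i<1$, condition (a) follows from $E[\eta_i/r]\le1/6$.

*Proof:* Given the trajectories, the probability that $i$ is idle throughout a window of $m\ge1$ steps is at most

$$\exp\Bigl(-\sum_ur(u)\Bigr)\le\frac2m\sum_ue^{-mr(u)/2},$$

where $u$ ranges over the window. Indeed, if $\bar r$ is a median of the $r(u)$, then $e^{-m\bar r/2}$ lies between the two sides. Averaging over the other arms gives the bound $2Ee^{-mr/2}$, whatever the trajectory of $i$. This bound also holds for $m=0$.

Fix $t>L_i$. Let $J$ be the number of consecutive good steps of $i$ immediately before $t$. Then $\Pr[s_i(t)=1,J=m]\le\pi_i\beta_i$. If $i$ is unflagged, it was idle during the last $\min\{J,L_i\}$ steps. Hence

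$$\Pr[i\text{ good and unflagged}]\le2\pi_iE\Bigl[\beta_i\sum_{m=0}^{L_i-1}e^{-mr/2}+e^{-L_ir/2}\Bigr].$$

The first term in brackets is at most $\min\{2,3\beta_i/r\}$, and the second is at most $\min\{1,\beta_i/r\}$. The probability is thus at most $8\pi_iE\min\{1,\beta_i/r\}\le\ell_i/2$. Adding (b) bounds the loss by $\ell_i$. The last assertion follows from (1). ∎

### C. Loose Arms

**Lemma 5:** For loose arms of arbitrary weights there is an $O(1)$-approximation with budget $W$.

*Proof:* As in [14], treat the arms with $w_i\le W/2$ and those with $w_i>W/2$ separately, and keep the larger answer. By Lemma 1, linear selection gives, at a constant loss, a set $A$ with

$$\sum_{j\in A\setminus\{i\}}w_j(\eta_j+5d_j)\le W/16\qquad(i\in A).$$

At each step, first replay the arms seen good at the previous step. Then every $i\in A$ tosses a coin with success probability $\eta_i$, and successful arms are added in any order when they fit.

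Say that $j$ *requests* step $t$ if, for some $k\ge0$, its coin succeeded at step $t-k$ and it was good at steps $t-k,\dots,t-1$. Only requesting arms are played, and requests are independent across arms. The probability of a request is at most

$$\eta_j+\min\{\pi_j,\eta_j\pi_j/\beta_j\}\le\eta_j+\min\Bigl\{\frac{d_j}{1-\varepsilon_j},\frac{4d_j}{\varepsilon_j}\Bigr\}\le\eta_j+5d_j .$$

By Markov's inequality, with probability at least $7/8\ge1-\varepsilon_i/2$ the requests of arms other than $i$ weigh at most $W/2$. In either weight class, $i$ then fits.

Arm $i$ earns a reward at $t$ if it fitted at its latest successful coin and has been good from that step through $t$. Its long-run reward is therefore at least

$$(1-\varepsilon_i/2)\sum_{k\ge0}\eta_i(1-\eta_i)^k\pi_i(1-\beta_i)^k .$$

If $\eta_i=1$, this is at least $d_i$. Otherwise it is at least

$$(1-\varepsilon_i/2)\frac{\pi_i\eta_i}{\eta_i+\beta_i}=d_i\frac{4-2\varepsilon_i}{4-3\varepsilon_i}\ge d_i. \qquad ∎$$

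## III. Algorithm Design for Unit Weights

In this section $w_i=1$ and $W=K$ is an integer. Subsections A and B consider only tight arms with $\eta_i\le c$, which in particular have $\varepsilon_i>0$. For every feasible set $S$ of such arms and every $z\ge1$, Lemma 2 gives

$$\sum_{j\in S:\ \varepsilon_j\le z^{-K}}\min\{1,z\pi_j\}\le40K. \tag{3}$$

### A. One Play per Step

Let $K=1$. Order the arms by nondecreasing tolerance and put $\phi_j=\pi_j/\varepsilon_j$. An arm with large $\phi_j$ is often good but can seldom be interrupted, so it obstructs the observation of other arms.

**Lemma 6:** Let $S$ be a feasible set of at most $n$ arms, each with $\eta_j\le128/n$. Let $X,Y\subseteq S$, with every arm of $X$ preceding every arm of $Y$. Then $\eta(X)\phi(Y)\le8256$.

*Proof:* For $i\in X$ and $j\in Y$, let $x_{ij}$ be the frequency with which $i$ is played while $j$ is good. Each such step loses $j$, so $\sum_ix_{ij}\le\ell_j$. Define

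$$f_{ij}=\frac{x_{ij}}{\ell_j}+\frac{128}n,\qquad h_{ij}=\Bigl\lceil\frac1{4\varepsilon_jf_{ij}}\Bigr\rceil .$$

Then $\sum_if_{ij}\le129$ and $f_{ij}\ge\max\{\eta_i,\eta_j\}$.

Arm $j$ is played and good with frequency at least $3\pi_j/4$. From these steps, remove those for which $j$ was bad during the preceding $h_{ij}-1$ steps. Then remove those for which $i$ was played during that window. By (1), the frequency removed is at most

$$(h_{ij}-1)(\pi_j\beta_j+x_{ij})\le(h_{ij}-1)\ell_jf_{ij}\le\pi_j/4 .$$

So with frequency at least $\pi_j/2$, arm $j$ is played and $i$ has been idle for $h_{ij}$ steps, including the current one. These last events are determined by the policy's decisions and are disjoint for distinct $j$. By (2),

$$\varepsilon_i\ge\frac14\sum_{j\in Y}\pi_j\min\{1,\beta_ih_{ij}\}.$$

By (1), $\beta_ih_{ij}\ge\varepsilon_i\eta_i/(16\varepsilon_jf_{ij})$, and this lower bound is at most 1. Therefore $\eta_i\sum_j\phi_j/f_{ij}\le64$. The Cauchy–Schwarz inequality now gives

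$$\eta_i\,\phi(Y)^2\le64\sum_{j\in Y}\phi_jf_{ij}.$$

Summing over $i\in X$ yields $\eta(X)\phi(Y)\le64\cdot129$. ∎

For a set $A$, numbered $1,\dots,m$ in order, put $H_i=\sum_{j\le i}\eta_j$ and $\Phi_i=1+\sum_{j>i}\phi_j$. We will choose $A$ so that

$$\pi(A_{\prec i})\le c\,\varepsilon_i\quad\text{and}\quad H_i\Phi_i\le c\qquad(i\in A). \tag{4}$$

TABLE II. Policy for One Play per Step

| Situation | Action |
|---|---|
| No arm is flagged | Play $i$ with probability $\eta_i/H_m$. |
| The first flagged arm is $j$ | Play $i<j$ with probability $r_{ij}=\dfrac{\varepsilon_j\eta_i}{16\sqrt{H_iH_{j-1}}}$. Play $j$ with the remaining probability. |

**Lemma 7:** If (4) holds, the policy in Table II satisfies every arm of $A$.

*Proof:* Comparing with the integral of $x^{-1/2}$ gives

$$\sum_{i<j}\frac{\eta_i}{\sqrt{H_i}}\le2\sqrt{H_{j-1}},\qquad\sum_{j>i}\frac{\phi_j}{\sqrt{\Phi_{j-1}}}\le2\sqrt{\Phi_i}.$$

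The first inequality shows $\sum_ir_{ij}\le\varepsilon_j/8$, so the policy is well defined. Arm $i$ is flagged and not played with probability at most $2\pi_i(2c\varepsilon_i+\varepsilon_i/8)\le\ell_i/2$. This is condition (b) of Lemma 4.

For (a), set $r=0$ if $V_j=1$ for some $j<i$, an event of probability at most $2c\varepsilon_i$. Otherwise define $r$ by

$$\frac1r=\frac{2c}{\eta_i}+\sum_{j>i}\frac{V_j}{r_{ij}} .$$

Since $H_m\le c$, we have $r\le\min\{1/2,\eta_i/H_m\}$. Also $r\le r_{ij}$ whenever $j>i$ is flagged. Thus $r$ bounds the probability of playing $i$ from below. Using $H_{j-1}\le c/\Phi_{j-1}$,

$$\eta_i\sum_{j>i}\frac{2\pi_j}{r_{ij}}=32\sqrt{H_i}\sum_{j>i}\phi_j\sqrt{H_{j-1}}\le64\sqrt{cH_i\Phi_i}\le64c .$$

By (1), $E\min\{1,\beta_i/r\}\le2c\varepsilon_i+66c\,\varepsilon_i/3\le\varepsilon_i/16$. ∎

**Lemma 8:** There is an absolute constant $n_0$ with the following property. If some feasible set has $n\ge n_0$ arms, we can find in polynomial time a set of $\Omega(n)$ arms satisfying (4).

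*Proof:* By Lemma 1, at least half of those $n$ arms have $\eta_j\le128/n$. Let $S$ consist of them, and define

$$g_i(x)=\frac{10}c\Bigl[\sum_{j\prec i}x_j\min\Bigl\{1,\frac{\pi_j}{\varepsilon_i}\Bigr\}+\Bigl(\eta_i+\sum_{j\prec i}\eta_jx_j\Bigr)\Bigl(1+\sum_{j\succ i}\phi_jx_j\Bigr)\Bigr].$$

Take $x=\kappa\mathbf 1_S$ with $\kappa\le1$. For $i\in S$, the bracket is at most $128/n+(40+64+8256)\kappa$, by (3) and Lemmas 1 and 6. This is at most $c/20$ for suitable constants $n_0$ and $\kappa$. By Lemma 3, some set of $\Omega(n)$ arms satisfies (4) with $c/10$ in place of $c$.

To find a set at least as large, use a grid consisting of 0 and the powers of $1+1/N$. Polynomially many grid values cover all the sums involved. Form an acyclic graph with nodes $(i,P,H,\Phi)$, where $P,H,\Phi$ are grid values and

$$P\le c\varepsilon_i,\qquad H\Phi\le c,\qquad H\ge\eta_i,\qquad\Phi\ge1 .$$

Draw an arc to $(j,P',H',\Phi')$ when $i\prec j$, $P'\ge P+\pi_i$, $H'\ge H+\eta_j$ and $\Phi\ge\Phi'+\phi_j$.

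The arms on any path satisfy (4). Conversely, a set satisfying (4) with $c/10$ yields a path if we round each partial sum up to the grid, because each label is inflated by at most $(1+1/N)^N<3$. Return a longest path. ∎

### B. Two or More Plays per Step

Let $K\ge2$, and write $\mathsf e_k(A)=\sum_{T\subseteq A,\,|T|=k}\prod_{j\in T}\pi_j$. The probability that at least $k$ arms of $A$ have $V_j=1$ is at most $2^k\mathsf e_k(A)$. We will choose an ordered set $A$ such that, for all $i\in A$,

$$\mathsf e_K(A_{\prec i})\le c^K\varepsilon_i,\qquad \mathsf e_{K-1}(A_{\prec i})\le c^{K-1}\sqrt{\varepsilon_i},\qquad\sum_{j\in A\setminus\{i\}}(\pi_j+\eta_j)\le cK. \tag{5}$$

In particular $\eta(A)\le2cK$.

TABLE III. Policy for $K\ge2$ Plays per Step

| Situation | Action |
|---|---|
| At most $K/2$ arms are flagged | Play them all, together with a systematic sample that contains $i$ with probability $12\eta_i$. |
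| More than $K/2$ but fewer than $K$ are flagged | Play them all, together with one arm drawn with probabilities $\eta_i/\eta(A)$. |
| The $K$-th flagged arm exists and is $j$ | Play the first $K$ flagged arms, except that with probability $\sqrt{\varepsilon_j}$ replace $j$ by an arm drawn with probabilities $\eta_i/\eta(A)$. |

**Lemma 9:** If (5) holds, the policy in Table III plays at most $K$ arms per step and satisfies every arm of $A$.

*Proof:* The sample has at most $\lceil24cK\rceil\le\lceil K/2\rceil$ arms, so the budget is respected. The probability that $i$ is flagged and not played is at most

$$2\pi_i\bigl(2^K\mathsf e_K(A_{\prec i})+2^{K-1}\mathsf e_{K-1}(A_{\prec i})\sqrt{\varepsilon_i}\bigr)\le8c\,\ell_i .$$

This gives condition (b) of Lemma 4.

For (a), let $I_0$ indicate that more than $K/2$ arms other than $i$ have $V=1$. For $j\ne i$, let $I_j$ indicate that $j$ and at least $K-1$ arms of $A_{\prec j}\setminus\{i\}$ have $V=1$. Define $r$ by

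$$\frac{\eta_i}r=\frac1{12}+\eta(A)\Bigl(I_0+\sum_{j\ne i}\frac{I_j}{\sqrt{\varepsilon_j}}\Bigr).$$

If $i$ is among the first $K$ flagged arms, it is played with probability at least $1/2\ge12\eta_i\ge r$. Otherwise the three rows play it with probabilities $12\eta_i$, $\eta_i/\eta(A)$ and $\sqrt{\varepsilon_j}\,\eta_i/\eta(A)$. In the second row $I_0=1$, and in the third $I_j=1$. Hence $r$ is a valid lower bound.

With $m=\lfloor K/2\rfloor+1$, we have $EI_0\le(2cK)^m/m!\le(4ec)^m\le2^{-K}$. Moreover,

$$\sum_{j\ne i}\frac{EI_j}{\sqrt{\varepsilon_j}}\le\sum_{j\ne i}2\pi_j(2c)^{K-1}\le K(2c)^K\le2^{-K}.$$

Thus $E[\eta_i/r]\le1/12+4cK2^{-K}\le1/6$. ∎

It remains to find a large set satisfying (5). Call arm $j$ *rare* if $\pi_j^K\le\varepsilon_j$ and *common* otherwise. We treat the two kinds separately, ordering rare arms by nondecreasing $\varepsilon_j$ and common arms by nondecreasing $\ell_j$. Let $Z$ contain two numbers for each arm $j$: the number $1/\pi_j$, and the least power of two that is at least $\varepsilon_j^{-1/K}$.

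A set $A$ of one kind is *certified* if $\pi(A)\le2K$, $\eta(A)\le64K$, and $A$ can be cut into consecutive blocks of at most $K-1$ arms with the following property. For each block $B$ there is a $z\in Z$ such that, with $A'$ the union of the earlier blocks,

$$z\,\pi(A')\le80K,\qquad\Lambda_i:=\prod_{j\in B_{\prec i}}\max\{1,z\pi_j\}\le(K+1)z^K\varepsilon_i\quad(i\in B). \tag{6}$$

**Lemma 10:** Every feasible set $S$ of arms of one kind contains a certified set of size at least $|S|/12-K$.

*Proof:* The bounds on $\pi(A)$ and $\eta(A)$ follow from Lemma 1.

Suppose the arms are rare. Take $A=S$, with singleton blocks. For $j\prec i$ we have $\varepsilon_i^{-1/K}\pi_j\le1$, so (3) gives $\varepsilon_i^{-1/K}\pi(S_{\prec i})\le40K$. Rounding $\varepsilon_i^{-1/K}$ up to a power of two gives a $z$ satisfying (6).

Suppose the arms are common. Cut $S$ into consecutive groups $G_1,\dots,G_m$ of size $2(K+1)$, discarding an incomplete last group. For $s\ge2$, let $D_s$ consist of $K+1$ arms with the largest $\pi_j$ in $G_1\cup\dots\cup G_{s-1}$. Let $1/z_s$ be the smallest $\pi_j$ in $D_s$.

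Delete $G_1$ and all the sets $D_s$. At least $(m-1)(K+1)$ arms survive. From each group keep $K-1$ survivors, or all of them if there are fewer, and make them a block. This retains at least a sixth of the survivors, hence at least $|S|/12-K$ arms.

Consider the block $B$ from $G_s$, with $z=z_s$. An arm $j$ of an earlier block lies outside $D_s$. Therefore $z\pi_j\le1$ and $\varepsilon_j<\pi_j^K\le z^{-K}$. By (3), $z\pi(A')\le40K$.

For $i\in B$, form a set $T$ of $K+1$ arms. It consists of $i$, the arms $j\in B_{\prec i}$ with $z\pi_j>1$, and as many arms of $D_s$ as are needed. Whenever all of $T$ is good, one of its arms is lost. Hence

$$\pi_i\Lambda_iz^{-K}\le\prod_{j\in T}\pi_j\le\sum_{j\in T}\ell_j\le(K+1)\ell_i ,$$

which is the second part of (6). ∎

**Lemma 11:** If a certified set of size $n$ exists, we can find in polynomial time a set of $\Omega(n)$ arms satisfying (5).

*Proof:* Use a longest-path computation as in Lemma 8. A node records the last chosen arm, the value of $z$, and the size of the current block. It also records grid upper bounds on three quantities: the total $\pi$ so far, the total $\eta$ so far, and the product of $\max\{1,z\pi_j\}$ over the current block. There are polynomially many nodes.

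An arc appends a later arm, either extending the block or opening a new one. All the inequalities in the definition of a certified set can be tested on these records. We test them with their right sides tripled, which absorbs the rounding. We obtain a set $A$ of at least $n$ arms satisfying the tripled inequalities.

For $i$ in a block with parameter $z$, and for every $k$,

$$z^k\mathsf e_k(A_{\prec i})\le\prod_{j\in A_{\prec i}}(1+z\pi_j)\le e^{240K}2^K\Lambda_i .$$

At most $K-2$ arms precede $i$ in its block, so $\Lambda_i\le z^{K-2}$. It follows that

$$\bigl(\Lambda_iz^{1-K}\bigr)^2\le\Lambda_iz^{-K}\le3(K+1)\varepsilon_i .$$

Since $K\le2(K-1)$, the set $A$ satisfies (5) with some absolute constant $C\ge1$ in place of $c$.

Divide the left side of each inequality in (5) by its right side and add the three quotients. Let $g_i$ be the result, viewed as a multilinear polynomial in the indicators of the chosen arms. It can be evaluated in polynomial time by the usual recursion for elementary symmetric polynomials. At $x=\frac c{6C}\mathbf 1_A$, each quotient is at most $1/6$. Lemma 3 finishes the proof. ∎

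### C. Main Theorem

**Theorem 12:** For unit weights there is a polynomial-time $O(1)$-approximation that plays at most $K$ arms per step and meets every admitted demand in full. The constant does not depend on $K$.

*Proof:* Any $\min\{K,N\}$ arms can be satisfied by playing them always. We may therefore ignore $O(K)$ arms of an optimal set. By Lemma 1, this covers its tight arms with $\eta_i>c$. Lemma 5 handles the loose arms. The remaining arms are handled by Lemmas 7 and 8 if $K=1$, and by Lemmas 9–11, applied to each kind, if $K\ge2$. Return the largest set found. ∎

## IV. Algorithm Design for Arbitrary Weights

### A. Arms with Large Weight

For an integer $K\ge1$, consider the arms with $W/(K+1)<w_i\le W/K$. A set of them fits in the budget exactly when it has at most $K$ members, so Theorem 12 applies to this class. By taking the best class, we obtain for every $k\ge1$ an $O(k)$-approximation for the arms with $w_i>W/k$, using budget $W$.

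### B. Arms with Small Weight

Put $p_i=\min\{1,6\eta_i\}$. For an ordered set $A$ of tight arms and a threshold $W_0$, use the following policy.

TABLE IV. Policy for Small Weights

| At every step |
|---|
| Play a fresh systematic sample that contains $i$ with probability $p_i$. |
| Also play each flagged arm whose flagged predecessors weigh at most $W_0$. |

The weight played is at most

$$W_0+2\max_{j\in A}w_j+\sum_{j\in A}w_jp_j. \tag{7}$$

An arm with $p_i=1$ is always played. For any other arm, condition (a) of Lemma 4 holds with $r=6\eta_i$. Condition (b) holds if

$$\Pr\Bigl[\sum_{j\in A_{\prec i}}w_jV_j>W_0\Bigr]\le\varepsilon_i/4. \tag{8}$$

**Lemma 13:** Let $0<\delta\le1$ and $\sigma=\delta W/5$. For tight arms of weight at most $\sigma$, there is an $O(1/\delta)$-approximation with budget $(1+\delta)W$.

*Proof:* If $p_i<1$, let $y_i$ be the power of two in $[4/\varepsilon_i,8/\varepsilon_i)$. Otherwise let $y_i=1$. Order the arms by nonincreasing $y_i$, and put $\psi_{ji}=w_j\min\{1,\pi_jy_i^{w_j/W}\}$.

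Every $j\prec i$ has $\varepsilon_j\le8/y_i$. By Lemmas 1 and 2, the quantity

$$6\sum_{j\in S\setminus\{i\}}w_j\eta_j+2\sum_{j\in S_{\prec i}}\psi_{ji}$$

is at most $1024W$ for every feasible $S$ and every arm $i$. At a loss of $O(1/\delta)$, linear selection gives a set $A$ for which it is at most $\sigma$ for all $i\in A$.

Take $W_0=W+\sigma$. Since $\sum_{j\in A} w_jp_j\le2\sigma$, the bound (7) is at most $W+5\sigma$. To check (8), put $\theta=(\ln y_i)/W$. Using $e^x-1\le xe^x$,

$$Ee^{\theta w_jV_j}\le\min\bigl\{e^{\theta w_j},\,1+2\pi_j(e^{\theta w_j}-1)\bigr\}\le e^{2\theta\psi_{ji}} .$$

By Markov's inequality, the probability in (8) is at most $e^{\theta\sigma-\theta W_0}=1/y_i\le\varepsilon_i/4$. ∎

**Lemma 14:** Suppose all tolerances are at least $\varepsilon\in(0,1]$, and let $b=\ln(4/\varepsilon)$. For tight arms of weight at most $W/(12b)$, there is an $O(1)$-approximation with budget $W$.

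*Proof:* By Lemma 1, linear selection gives, at a constant loss, a set $A$ with $\sum_{j\in A\setminus\{i\}}w_j(6\eta_j+4\pi_j)\le W/4$ for all $i\in A$. Use any order and take $W_0=W/2$. Then (7) is at most $W/2+3W/12+W/4=W$.

With $\theta=4b/W$ we have $\theta w_j\le1$, so $Ee^{\theta w_jV_j}\le e^{4\theta w_j\pi_j}$. The probability in (8) is at most $e^{-\theta W/4}=\varepsilon/4$. ∎

### C. Main Theorem

**Theorem 15:** Let $0<\delta<1$. The following ratios are achievable in polynomial time.

1. $O(1/\delta)$, with budget $(1+\delta)W$ and every admitted demand met in full.
2. $O(\min\{\sqrt N,\log(2/\varepsilon_{\min})\})$, with budget $W$ and every admitted demand met in full. Here $\varepsilon_{\min}=\min_i\varepsilon_i$.
3. $O(\log(2/\delta))$, with budget $W$ and every admitted arm earning at least $(1-\delta)d_i$.

*Proof:* In each case we split the arms into groups and return the largest answer, so the ratios of the groups add.

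For (1), apply Lemma 5 to the loose arms, Lemma 13 to the tight arms of weight at most $\delta W/5$, and Subsection A with $k=5/\delta$ to the rest.

For the logarithmic bound in (2), use Lemma 14 and $k=12\ln(4/\varepsilon_{\min})$ instead. For the other bound, use $k=\sqrt N$ and note that any $\lfloor\sqrt N\rfloor$ of the remaining arms can be played always.

For (3), replace $d_i$ by $\min\{d_i,(1-\delta)\pi_i\}$ and apply (2). ∎

## V. Hardness for Arbitrary Weights

We use two published results.

- *Independent sets* [2]. For every constant $\rho$ there is a constant $\Delta$ such that approximating the independence number within a factor $\rho$ is NP-hard on graphs of maximum degree at most $\Delta$.
- *The Erdős–Graham bound* [5]. If $0<y_1<\dots<y_m$ are integers with greatest common divisor 1 and $m\ge2$, then every integer above $2y_m^2/m$ is a nonnegative integer combination of them.

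### A. From Graphs to Weights

Let $G$ have $n$ vertices, maximum degree at most the constant $\Delta$, and independence number $\iota(G)$. Put $D=\Delta+1$ and $k=32D^2$. The following covering argument is in the style of Alon [1].

**Lemma 16:** We can find in polynomial time independent sets $I_0,\dots,I_{U-1}$, with $U=O_\Delta(\log n)$, such that every independent set of at most $k$ vertices lies in one of them.

*Proof:* Mark each vertex with probability $1/2$, and take the marked vertices with no marked neighbor. This set is independent. It contains a given independent set of at most $k$ vertices with probability at least $2^{-kD}$. By conditional expectations, we can deterministically cover this fraction of the sets not yet covered. There are at most $(n+1)^k$ sets, so $O_\Delta(\log n)$ rounds suffice. ∎

Let $B=2\cdot k!$ and $Q=B^U$, which is polynomial in $n$. Define

$$\tau=kQ+k!\sum_{j<U}B^j,\qquad X_v=\Bigl\{Q+\sum_{j<U}x_jB^j:\ 0\le x_j<B,\ x_j=0\text{ if }v\in I_j\Bigr\}.$$

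Then $kQ<\tau<(k+1)Q$ and $X_v\subseteq[Q,2Q)$. A sum of such numbers that equals $\tau$ has at most $k$ terms.

Put $M=kDQ$. For each vertex $v$ and each $x\in X_v$, create $M/|X_v|$ *items* of weight $x$ owned by $v$. There are $N=nM$ items. Call a set of items *avoiding* if no subset of it weighs exactly $\tau$.

**Lemma 17:** A largest avoiding set has size between $M\iota(G)$ and $3M\iota(G)$.

*Proof:* For the lower bound, take all items owned by a maximum independent set. The owners of any $k$ or fewer of these items lie in some $I_j$. Each of their weights then has residue less than $B^j$ modulo $B^{j+1}$, so their sum has residue less than $kB^j$. The residue of $\tau$ is at least $k!\,B^j$. Hence the set is avoiding.

For the upper bound, let $S$ be avoiding. Let $R_v\subseteq X_v$ consist of the weights of which $S$ has at least $k$ copies owned by $v$. Call $v$ *dense* if $|R_v|\ge|X_v|/D$. We claim that the dense vertices are independent.

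Suppose $u$ and $v$ are dense and adjacent. No $I_j$ contains both, so every digit position is unrestricted in $X_u$ or in $X_v$. Partition $X_v$ according to the digits in the positions unrestricted in both. Choose a part in which $R_v$ has density at least $1/D$, and let $R'$ be its intersection with $R_v$.

The elements of $R_u$ and of $R'$ vary in complementary sets of positions. All sums $x+x'$ with $x\in R_u$ and $x'\in R'$ are therefore distinct. Thus $Y=R_u+R'$ has at least $Q/D^2\ge2$ elements, all below $4Q$.

The greatest common divisor $g$ of $Y$ is at most $4D^2\le k$. So $g$ divides $k!$, and hence $\tau$. Also

$$\frac{2(4Q/g)^2}{|Y|}\le\frac{32D^2Q}{g^2}<\frac\tau g .$$

By the Erdős–Graham bound, $\tau$ is a sum of elements of $Y$, and hence of elements of $R_u\cup R_v$. This sum has at most $k$ terms, so $S$ contains enough copies to realize it. This contradiction proves the claim.

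A vertex that is not dense owns at most $M/D+kQ=2M/D$ items of $S$. Since $\iota(G)\ge n/D$, we get $|S|\le M\iota(G)+2Mn/D\le3M\iota(G)$. ∎

### B. From Weights to Arms

Set

$$W=\tau-1,\qquad q=\frac1{4k(N+1)^{k+1}},\qquad\ell=\frac{q^\tau}{2k},\qquad F=\frac{4N}\ell,\qquad\gamma=\frac\ell{4F}.$$

An item of weight $w_i$ becomes an arm of the same weight, with

$$\pi_i=q^{w_i},\qquad\alpha_i=\gamma\pi_i,\qquad\beta_i=\gamma(1-\pi_i),\qquad d_i=\pi_i-\ell>0 .$$

All these numbers have polynomially many bits.

**Lemma 18:** A set $S$ of arms is feasible if and only if it is avoiding.

*Proof:* Suppose $T\subseteq S$ weighs $\tau$. At every step, all of $T$ is good with probability $q^\tau=2k\ell$, and then one of its arms is lost. The arms of $T$ together may be lost with frequency at most $k\ell$. So $S$ is infeasible.

Suppose $S$ is avoiding. Any $k+1$ arms weigh more than $W$. Hence a subset of $S$ that exceeds the budget contains a set of at most $k+1$ arms that does so, and that set weighs at least $\tau+1$. If the arms of $S$ are good independently with probabilities $\pi_i$, the good arms therefore exceed the budget with probability at most $(N+1)^{k+1}q^{\tau+1}=\ell/2$.

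Divide time into frames of $F$ steps. During the first $N$ steps of a frame, play each arm of $S$ once, alone. For the rest of the frame, play all arms that were seen good if they fit, and nothing otherwise.

Arm $i$ can be lost only during the first $N$ steps, or when the arms seen good do not fit, or after $i$ turns good within the frame. Its loss frequency is at most $N/F+\ell/2+F\gamma=\ell$. ∎

### C. Main Theorem

**Theorem 19:** For every constant $\rho$, it is NP-hard to approximate the maximum number of satisfiable demands in the weighted restless bandit within a factor $\rho$.

*Proof:* Choose $\Delta$ so that approximating $\iota(G)$ within $3\rho$ is NP-hard. The construction takes polynomial time. By Lemmas 17 and 18, its optimum lies between $M\iota(G)$ and $3M\iota(G)$. ∎

## VI. Applications

The three applications of [14] carry over with individual guarantees.

- **Downlink scheduling.** An arm is a user's ON/OFF channel, its weight is the transmit power, and its demand is a contracted rate. Theorem 12 gives constant-factor admission control for a base station that serves $K$ users per slot and learns their channels only from acknowledgements. Theorem 15 does so under a power budget, given any fixed margin in power or rate.
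- **Opportunistic spectrum access.** An arm is a licensed channel and its weight is the sensing cost. The demand specifies the fraction of that channel's idle slots that must be used.
- **UAV routing.** An arm is a site, and the demand specifies the fraction of its active time during which a vehicle must be present. With $K$ vehicles and no travel delays, Theorem 12 covers a constant fraction of the optimal number of sites.

Each policy keeps one counter per arm and takes polynomial time per step.

## VII. Related Work

Whittle [15] introduced restless bandits and their average-budget relaxation. Liu and Zhao [10] established indexability for two-state channels. The approximation algorithms of Guha *et al.* [6] and Wan and Xu [14] concern total reward. Lemma 1 uses their balance between upward and downward observations, and Lemma 5 uses their rule of staying on a good arm.

Li and Neely [8], [9] studied the throughput region of partially observed ON/OFF channels. They gave inner and outer bounds that become tight for many users with symmetric traffic. Zamir and Hou [16] treat restless bandits with per-arm constraints and prove asymptotic optimality in a fluid limit. These works do not address which demands to admit.

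The closest algorithmic work is that of Kleinberg, Rabani and Tardos [7] on packing independent on-off sources under one overflow probability $p$. They obtain ratio $O(1/\delta)$ with capacity enlarged by $1+\delta$, and $O(\log(1/p))$ without enlargement. Lemmas 2, 13 and 14 follow their idea of proving an effective bandwidth both necessary and sufficient. In our problem every arm has its own tolerance, the policy chooses which arm to lose, and learning a state consumes the budget.

The condition in Lemma 6 has the form of Muckenhoupt's criterion for weighted Hardy inequalities [13], and the square roots in Table II follow the standard proof of that criterion. Sets avoiding a prescribed subset sum have been studied extremally by Conlon, Fox and Pham [4]. Meeks and Treglown [12] reduced bounded-degree independent set to finding large solution-free sets for fixed linear equations, obtaining APX-hardness.

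## VIII. Conclusion

The restless bandit with distinct demands has a constant approximation for unit weights. For arbitrary weights it has none unless P = NP, but it regains one with any fixed slack in the budget or the demands.

Our constants are large and have not been optimized. The hard instances use exponentially small tolerances, and Theorem 15 shows that tolerances bounded away from zero could not give such hardness. With no slack, the best ratio for arbitrary weights lies between superconstant and $O(\sqrt N)$, and determining it remains open.
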